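# Estimating Riemannian Metric with Positivity from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A Riemannian metric can be estimated by regressing squared distances locally on coordinate differences. The estimate is known to be positive definite only asymptotically, and only when the true geometry is smooth and Riemannian. We ask whether a linear estimator can obtain its positivity from the triangle inequality alone, and show that it can in every dimension. We give an explicit bounded kernel that recovers every Mahalanobis matrix exactly and sends the square of every continuous distance function to a positive definite matrix, at any bandwidth. Its sample version has the same orders of bias and variance as local regression. We also study the cost of this guarantee. In dimension $d\ge2$, no positive linear rule has bias smaller than second order. Three measured distances suffice in the plane, whereas for $d\ge3$ a stable linear rule needs $\kappa^{\Theta(d^2)}$ measurements to be positive on all distances of distortion at most $\kappa$.

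## 1 Introduction

Dissimilarities such as travel times carry information about the geometry of a data space. Without coordinates, noisy measurements can be used to reconstruct a manifold [4] or the distances of a more general space [5, 8]. When coordinates are available, Qiu and Dai [14] estimate the metric tensor by local regression. Their least squares estimator is linear in the responses, so additive noise does not bias it, and it is exact for Mahalanobis distances. It need not be positive definite, and they list this as a limitation. Their justification of positivity requires a smooth Riemannian truth and a vanishing bandwidth.

These requirements matter. Section 6 gives a smooth metric for which local regression at a fixed bandwidth has a negative eigenvalue, even with infinite data. It also gives a street-grid distance for which this happens at every location and bandwidth. Constraining the fit to be semidefinite then returns a singular matrix, under which travel in some direction is free. Adding a fixed ridge destroys exactness.

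Street grids, barriers and rough media do share one property: the triangle inequality. This suggests the following question.

> Is there a fixed linear formula in the squared distances that is exact for Mahalanobis distances and positive definite for all distances?

Earlier constructions each give up part of this requirement. The Gram matrix of classical multidimensional scaling is linear in the squared distances, but it is semidefinite only for Euclidean data [16]. It therefore always works for one triangle, as in two-dimensional Regge calculus [15], but not for a tetrahedron. Its repair by an additive constant is nonlinear [1]. The pull-back tensor of Korevaar and Schoen [10] is a zero-bandwidth limit for nonpositively curved targets. Averaging constructions in Finsler geometry [11, 12] start from a norm, which a general Lipschitz distance provides only infinitesimally [9]. On the negative side, multivariate quadratic least squares need not preserve convexity [2].

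We make three contributions. First, we answer the question affirmatively, through an identity that writes the output as an average of triangle inequalities (Propositions 3.1 and 3.2). To our knowledge, no such formula was known for $d\ge3$. Second, we turn the formula into an estimator that keeps the rates of [14] and has a finite-sample positivity guarantee with no smoothness assumption (Proposition 4.1). Third, we show that its order of bias is optimal among positive linear rules, and we determine the required number of measurements up to a constant factor in the exponent (Propositions 5.1 and 5.2).

## 2 Background in Distances and Linear Rules

We work in one chart and identify points with vectors in $\mathbb R^d$. The word *metric* is reserved for the Riemannian tensor. A *distance* $\rho$ is symmetric, satisfies the triangle inequality, and vanishes exactly on the diagonal. A *pseudo-distance* may also vanish elsewhere. A distance has *distortion* at most $\kappa$ if
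$$a|x-y|\le\rho(x,y)\le b|x-y|\quad\text{for some } a>0 \text{ and } b=\kappa a. \tag{2.1}$$
No derivative is controlled by (2.1). Unless stated otherwise, $c,C>0$ depend only on $d$.

Let $Q=[-1,1]^d$. A *linear rule* is a map $\mathcal L(D)=\int D(x,y)\,dK(x,y)$, where $K$ is a finite measure on pairs of distinct points of $Q$, with values in the symmetric $d\times d$ matrices, such that
$$\mathcal L\big((x-y)^TG(x-y)\big)=G \tag{2.2}$$
for every positive definite $G$. By linearity, (2.2) then holds for all symmetric $G$. Since we apply rules to symmetric functions, we may assume that $K$ is invariant under exchanging $x$ and $y$.

A rule assigns to $\rho$ the tensor field
$$G_h(p)=\mathcal L(D_{p,h}),\qquad D_{p,h}(x,y)=h^{-2}\rho(p+hx,p+hy)^2, \tag{2.3}$$
where $h$ is the bandwidth. Under a uniform design, the large-sample limit of the estimator analyzed in [14, Section 4] has this form. We call a rule *positive* if $\mathcal L(\rho^2)\succeq0$ for every continuous pseudo-distance $\rho$ on $Q$.

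*Example* 2.1. For $d=2$, put $\mathcal L(D)_{ij}=\frac12\{D(0,e_i)+D(0,e_j)-D(e_i,e_j)\}$. Three numbers satisfying the triangle inequalities are the side lengths of a Euclidean triangle, and $\mathcal L(\rho^2)$ is its Gram matrix. This classical rule is therefore positive.

## 3 Local Averaging for Arbitrary Distances

### 3.1 The Proposed Rule

For a symmetric function $D$, define the *triangle excess*
$$T_D(x,y;z)=2D(x,z)+2D(z,y)-D(x,y).$$
If $D=\rho^2$ for a pseudo-distance $\rho$, then $T_D\ge0$, because
$$\rho(x,y)^2\le\{\rho(x,z)+\rho(z,y)\}^2\le2\rho(x,z)^2+2\rho(z,y)^2.$$

Let $\mathbb E_{\mathbb B}$ denote the average over the ball $\mathbb B=\{(x,y):|x|^2+|y|^2\le1\}\subset\mathbb R^{2d}$. Write
$$m=\frac{x+y}2,\qquad \psi=1-|x|^2-|y|^2,\qquad c_d=2(d+1)(d+2).$$
The proposed rule is
$$\mathcal A(D)=c_d\,\mathbb E_{\mathbb B}\Big[-D(x,y)\,\frac{xy^T+yx^T}{2}+T_D(x,y;m)\,\big(\psi I+xx^T+yy^T\big)\Big]. \tag{3.1}$$
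The first term is a local analogue of the Gram matrix in multidimensional scaling. The second is a ridge that is itself linear in the data. It measures how far coordinate midpoints are from being midpoints for $\rho$, and it vanishes for every norm.

Changing variables in the terms that contain $m$ gives $\mathcal A(D)=\iint D\,\mathsf K\,dx\,dy$, where
$$\mathsf K(x,y)=\frac{c_d}{|\mathbb B|}\Big[2^{d+1}M(x,2y-x)+2^{d+1}M(2x-y,y)-M(x,y)-1_{\mathbb B}\frac{xy^T+yx^T}2\Big] \tag{3.2}$$
and $M(x,y)=1_{\mathbb B}(\psi I+xx^T+yy^T)$. This kernel is bounded, supported in $Q\times Q$, and even under $(x,y)\mapsto(-x,-y)$.

### 3.2 Decomposition into Triangle Inequalities

The key fact is that in each direction $v$, the rule has a second representation with nonnegative weights.

**Proposition 3.1** (triangle decomposition). Let $v$ be a unit vector, and set
$$s=v^Tx,\qquad t=v^Ty,\qquad R=\sqrt{\psi+s^2+t^2},\qquad z_\sigma=m+\sigma\frac{\psi}{4R}\,v\quad(\sigma=\pm1).$$
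For every bounded symmetric Borel function $D$ on $Q\times Q$,
$$v^T\mathcal A(D)v=\frac{c_d}{2}\sum_{\sigma=\pm1}\mathbb E_{\mathbb B}\big[(R-\sigma s)(R-\sigma t)\,T_D(x,y;z_\sigma)\big]. \tag{3.3}$$

**Proposition 3.2** (positivity). In every dimension, $\mathcal A$ is a positive linear rule. Moreover:

1. $\mathcal A(\rho^2)$ is positive definite for every continuous distance $\rho$.
2. Under (2.1), the field (2.3) satisfies, for all $p$ and $h$,
$$c\,a^2\kappa^{-d}I\preceq G_h(p)\preceq Cb^2I. \tag{3.4}$$

*Proof.* See Section S1 in the Supplement for both propositions. $\square$

Other radial weights follow by mixing. For example, rescale (3.3) to the ball of squared radius $\lambda$ and integrate against $e^{-\lambda/2}d\lambda$. For independent standard Gaussian vectors $x,y$ and any bounded Borel pseudo-distance, this gives the dimension-free inequality
$$\mathbb E\big[\rho(x,y)^2xy^T\big]\preceq\mathbb E\big[T_{\rho^2}(x,y;m)\,(2I+xx^T+yy^T)\big].$$

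## 4 Bias, Variance, and Positivity of the Estimated Metric Tensor

We observe i.i.d. triplets $(Y_u,X_{u0},X_{u1})$, $u=1,\dots,N$, and write $\mathbf X$ for the endpoints. On the window $(p,p)+[-h,h]^{2d}$ we assume the following.

(A1) The endpoints have a joint density between $f_0>0$ and $f_1<\infty$. The density need not be known.

(A2) $\mathbb E(Y_u\mid\mathbf X)=\rho(X_{u0},X_{u1})^2$ for a distance $\rho$.

(A3) $\operatorname{var}(Y_u\mid\mathbf X)\le V$.

By Minkowski's inequality, (A2) also covers squared distances that vary randomly between observations, as travel times do with traffic.

Rescale the window to $Q\times Q$ and cut it into $J^{2d}$ equal cubes. On each cube, fit a polynomial of degree at most three to the values $Y_u/h^2$ by least squares. Call the resulting piecewise polynomial $\hat D$. In the manner of Gasser and Müller [6], set
$$\hat G(p)=\iint\hat D\,\mathsf K\,dx\,dy.$$
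This estimator is linear in the responses.

**Proposition 4.1.** Assume (A1)–(A3), and let $c,C$ depend on $d,f_0,f_1$. There is an event, depending only on $\mathbf X$ and of probability at least $1-CJ^{2d}\exp\{-cN(h/J)^{2d}\}$, on which the following hold.

1. $\mathbb E\big(\|\hat G(p)-\mathbb E(\hat G(p)\mid\mathbf X)\|_F^2\mid\mathbf X\big)\le CVN^{-1}h^{-4-2d}$.
2. If $\rho$ is the geodesic distance of a smooth metric $G$, then $\|\mathbb E(\hat G(p)\mid\mathbf X)-G(p)\|=O(h^2)$ as $h\to0$, uniformly in $J$.
3. If $J\ge C\kappa^{d+2}$, then for every $\rho$ satisfying (2.1),
$$\mathbb E(\hat G(p)\mid\mathbf X)\succeq c\,a^2\kappa^{-d}I,\qquad \mathbb P\big(\hat G(p)\not\succ0\mid\mathbf X\big)\le\frac{CV\kappa^{2d}}{a^4Nh^{4+2d}}.$$

*Proof.* See Section S2 in the Supplement. $\square$

Parts 1 and 2 match the orders in [14, Proposition 4.1]. Part 3 holds at any bandwidth and for non-Riemannian distances. Section 6 shows that local regression has no such guarantee.

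## 5 The Cost of Positivity

### 5.1 Number of Measurements

A rule *uses $n$ pairs* if $\mathcal L(D)=\sum_{i=1}^nD(x_i,y_i)K_i$. Its *amplification* is $\sum_i|x_i-y_i|^2\|K_i\|$, which controls its sensitivity to relative errors in the data. Example 2.1 uses three pairs, whatever the distortion. Higher dimensions behave differently.

**Proposition 5.1.** Let $d\ge3$ and $\kappa\ge2$.

1. Some linear rule uses at most $C\kappa^{2d(d+2)}$ pairs, has amplification at most $C$, and is positive definite on all distances of distortion at most $\kappa$.
2. Suppose a linear rule uses $n$ pairs, has amplification at most $W$, and is positive semidefinite on all norms of distortion at most $\kappa$. Then
$$n\ge c(d,W)\,\kappa^{(d+1)(d-2)/2}.$$

*Proof.* See Section S3 in the Supplement. $\square$

In particular, no positive rule in dimension $d\ge3$ uses finitely many pairs, so the integral in (3.1) is necessary. This qualitative consequence can also be derived from Fawzi's theorem that the $3\times3$ semidefinite cone has no finite second-order cone representation [3]. It resembles the obstruction to positive difference schemes found by Motzkin and Wasow [13].

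### 5.2 Order of the Bias

In ordinary smoothing, higher-order kernels reduce the bias. Positive rules may have weights of both signs, as (3.2) does, so one might hope for the same here. However, there is a barrier analogous to Godunov's for monotone schemes [7].

**Proposition 5.2.** Let $d\ge2$. For every positive linear rule there is a smooth flat metric $G$ near $0$ such that
$$\liminf_{h\to0}h^{-2}\|G_h(0)-G(0)\|>0.$$

*Proof.* See Section S4 in the Supplement. $\square$

## 6 Two Examples for Local Regression

Consider the estimator of [14, Section 4] under a uniform design. Its weights are a product of copies of a symmetric density $k$, which we take to be positive on $(-1,1)$ and zero outside. Let $x,y$ have independent coordinates with density $k$, and put $\Delta=x-y$ and $\mu_j=\mathbb E|\Delta_1|^j$.

As $N\to\infty$, the estimator converges to the symmetric matrix $B$ minimizing $\mathbb E(D-\Delta^TB\Delta)^2$, where $D=D_{p,h}$. The normal equations include $\mathbb E(D\Delta_i^2)=(\mu_4-\mu_2^2)B_{ii}+\mu_2^2\operatorname{tr}B$. Hence
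$$B_{dd}=\frac{\mathbb E\big[D\,(\Delta_d^2-\gamma|\Delta|^2)\big]}{\mu_4-\mu_2^2},\qquad\gamma=\frac{\mu_2^2}{\mu_4+(d-1)\mu_2^2}. \tag{6.1}$$

### 6.1 An Island

Let $d\ge2$, and take $p=0$ and $h=1$ without loss of generality. Write $m_j$ for the moments of $k$. For $x_0=\theta e_1$,
$$\mathbb E(\Delta_d^2-\gamma|\Delta|^2\mid x=x_0)=\gamma\big\{\tfrac12(m_4/m_2+m_2)-\theta^2\big\}.$$
Since $m_4<m_2<1$, this is negative for some $\theta\in(0,1)$. Thus $B_{dd}<0$ for $D=|1_U(x)-1_U(y)|$, where $U$ is a ball of sufficiently small radius $r$ about $x_0$.

Let $\beta$ be a smooth compactly supported probability density on $\mathbb R$. As $\epsilon\to0$, the squared geodesic distances of the smooth metrics
$$\big\{\epsilon+\epsilon^{-1}\beta\big((|x-x_0|-r)/\epsilon\big)\big\}^2I$$
converge to $D$ boundedly and almost everywhere on $Q\times Q$. So $B_{dd}<0$ for small $\epsilon$, although the Riemannian model is correctly specified.

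### 6.2 A Street Grid

Let $d=3$, let $k$ be the rectangular kernel used in the sphere simulation of [14], and take
$$\rho(x,y)^2=(|\Delta_1|+|\Delta_2|)^2+\Delta_3^2/25.$$
This is a quadratic form plus $2|\Delta_1\Delta_2|$. The fit is scale invariant, so we may take $\Delta_i$ triangular on $[-1,1]$. Then $(\mu_1,\dots,\mu_4)=(\frac13,\frac16,\frac1{10},\frac1{15})$ and $\gamma=\frac5{22}$. By (6.1),
$$B_{33}=\frac1{25}+2\cdot\frac{180}7\Big(\frac1{54}-\frac5{22}\cdot\frac{23}{270}\Big)=\frac1{25}-\frac{10}{231}<0.$$
This value is the same for all $p$ and $h$. More data, a smaller bandwidth and post-smoothing all leave it unchanged. In both examples, (3.1) is positive definite.

## 7 Discussion

The triangle inequality is enough to give a linear metric estimator a positive definite target, without changing the orders of its bias and variance. With noisy responses, the estimate itself is positive definite with high probability.

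Several points remain open. The exponents in Proposition 5.1 differ by a factor that tends to four as $d\to\infty$, and we have not found the exact one. Our optimality statements concern linear rules and are not minimax bounds over all estimators. The constants are not optimized, and we report no numerical experiments. Binary and comparative responses would need a separate analysis.

# Supplement

## S1 Decomposition and Positivity

*Proof of Proposition 3.1.* Since $|m|\le2^{-1/2}$ and $\psi\le R^2\le1$, the points $z_\sigma$ lie in $Q$.

Write $x=x'+sv$ and $y=y'+tv$ with $x',y'\perp v$, and condition on $x',y'$. Then $R^2=1-|x'|^2-|y'|^2$ is constant, and $(s,t)$ is uniform on the disc of radius $R$. With $m'=(x'+y')/2$, we have $z_\sigma=m'+r_\sigma v$, where
$$r_\sigma=\frac{s+t}2+\sigma\frac{R^2-s^2-t^2}{4R},\qquad\frac{\partial r_\sigma}{\partial t}=\frac{R-\sigma t}{2R}\ge0.$$

Fix $s$ and let $t$ run over the corresponding chord of the disc. At both ends of the chord, $r_\sigma=(s+t)/2$. Thus $r_\sigma$ and $(s+t)/2$ traverse the same interval. Changing variables twice gives
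$$\int(R-\sigma t)D(x,z_\sigma)\,dt=2R\int D(x,m'+rv)\,dr=R\int D(x,m)\,dt.$$
Multiply by $R-\sigma s$, integrate in $s$, and average over $\sigma$ to obtain
$$\frac12\sum_\sigma\iint(R-\sigma s)(R-\sigma t)D(x,z_\sigma)\,ds\,dt=R^2\iint D(x,m)\,ds\,dt.$$
Exchanging the roles of $s$ and $t$ gives the same identity for $D(z_\sigma,y)$ and $D(m,y)$. Also $\frac12\sum_\sigma(R-\sigma s)(R-\sigma t)=R^2+st$. Therefore
$$\frac12\sum_\sigma\iint(R-\sigma s)(R-\sigma t)T_D(x,y;z_\sigma)\,ds\,dt=\iint\big\{R^2T_D(x,y;m)-st\,D(x,y)\big\}\,ds\,dt.$$
Since $R^2=v^T(\psi I+xx^T+yy^T)v$, integrating over $x',y'$ yields (3.3). $\square$

*Proof of Proposition 3.2.* We first check (2.2). For $D=(x-y)^TG(x-y)$, we have $T_D(x,y;m)=0$. The fourth moments of the uniform law on $\mathbb B$ satisfy
$$\mathbb E_{\mathbb B}(x_ix_jy_ky_l)=\frac{\delta_{ij}\delta_{kl}}{(2d+2)(2d+4)}.$$
Terms that are odd in $x$ or in $y$ average to zero, so
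$$-\mathbb E_{\mathbb B}(D\,xy^T)=2\,\mathbb E_{\mathbb B}(xx^TGyy^T)=G/c_d.$$
Hence $\mathcal A(D)=G$.

Since $|s|,|t|\le R$, the weights in (3.3) are nonnegative. Together with $T_{\rho^2}\ge0$, this proves that $\mathcal A$ is positive.

If $\rho$ is a continuous distance, the integrand of (3.3) is continuous near $x=y=0$. At that point it equals $4\rho(0,\sigma v/4)^2>0$, which proves part 1.

Condition (2.1) is invariant under the rescaling in (2.3), so it suffices to prove (3.4) for $p=0$ and $h=1$. The upper bound holds because $\mathsf K$ is bounded.

For the lower bound, restrict (3.3) to the set where $|m|\le1/8$ and $|x-y|\le1/(8\kappa)$. This set has probability at least $c\kappa^{-d}$. On it, $|x|,|y|\le3/16$, so $\psi\ge0.9$ and $0.9\le R\le1$. Both factors $R-\sigma s$ and $R-\sigma t$ are then at least $0.7$. Moreover,
$$|x-z_\sigma|,\ |y-z_\sigma|\ge\frac{0.9}{4}-\frac1{16}>\frac18.$$
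By (2.1), $T_{\rho^2}(x,y;z_\sigma)\ge4a^2/64-a^2/64=3a^2/64$ on this set. The lower bound follows. $\square$

## S2 Analysis of the Estimated Metric Tensor

*Proof of Proposition 4.1.* Put $n_*=N(2h/J)^{2d}$. On each cube, take a basis of the polynomials of degree at most three that is orthonormal for the uniform probability measure. These bases can be taken to be rescaled copies of one another, so they are uniformly bounded.

Let $\mathcal E$ be the event that every cube contains at most $2f_1n_*$ observations and has unnormalized Gram matrix at least $\frac12f_0n_*I$. By (A1), the expected count is at most $f_1n_*$ and the expected Gram matrix is at least $f_0n_*I$. The count and each Gram entry are sums of independent bounded variables with total variance at most $Cn_*$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E^c)\le CJ^{2d}e^{-cn_*}$. We now work on $\mathcal E$.

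*Variance.* Each fitted coefficient has conditional variance at most $CVh^{-4}/n_*$ and enters $\hat G(p)$ with a matrix weight of norm at most $CJ^{-2d}$. Different cubes are conditionally independent. The total variance is therefore at most $CJ^{-2d}Vh^{-4}/n_*$, which proves part 1.

*Stability.* Least squares is an orthogonal projection. So on a cube, the fit to values bounded by $\eta$ has empirical sum of squares at most $2f_1n_*\eta^2$. By the Gram bound, its mean square over the cube is at most $(4f_1/f_0)\eta^2$. The fit also reproduces cubic polynomials. Hence, if $D_{p,h}$ is uniformly within $\eta$ of a function $P$ that is a polynomial of degree at most three on each cube, then
$$\Big\|\mathbb E(\hat G(p)\mid\mathbf X)-\iint P\,\mathsf K\Big\|\le C\eta. \tag{S2.1}$$

*Bias.* The squared geodesic distance of a smooth metric is smooth near $(p,p)$. Taylor's formula gives
$$D_{p,h}(x,y)=(x-y)^TG(p)(x-y)+hP_3(x,y)+O(h^2),$$
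where $P_3$ is a homogeneous cubic. Since $\mathsf K$ is even, $\iint P_3\mathsf K=0$. Now (2.2) and (S2.1) prove part 2.

*Positivity.* By the triangle inequality and (2.1), $D_{p,h}$ is $Cb^2$-Lipschitz on $Q\times Q$. It is therefore within $Cb^2/J$ of a constant on each cube. By (S2.1),
$$\|\mathbb E(\hat G(p)\mid\mathbf X)-G_h(p)\|\le Cb^2/J.$$
When $J\ge C\kappa^{d+2}$ with $C$ large, this is at most half of the lower bound in (3.4). This proves the first claim of part 3. The second follows from part 1 and Chebyshev's inequality. $\square$

## S3 Rules with Finitely Many Pairs

*Proof of Proposition 5.1, part 1.* Cut $Q\times Q$ into $J^{2d}$ cubes. On each cube, interpolate $D$ by a polynomial of degree at most two at a rescaled copy of a fixed unisolvent set of nodes. Integrate the interpolant against $\mathsf K$, dropping nodes on the diagonal, where $D=0$.

This rule satisfies (2.2) and uses at most $CJ^{2d}$ pairs. Each weight has norm at most $CJ^{-2d}$, so the amplification is at most $C$. Under (2.1), its output differs from $\mathcal A(\rho^2)$ by at most $Cb^2/J$. Take $J=\lceil C\kappa^{d+2}\rceil$ and apply (3.4). $\square$

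*Proof of Proposition 5.1, part 2.* Put
$$\theta_i=\frac{x_i-y_i}{|x_i-y_i|},\qquad L_i=|x_i-y_i|^2K_i.$$
If $f$ is even and homogeneous of degree two, the rule sends $f(x-y)$ to $Sf=\sum_if(\theta_i)L_i$. We have $\sum_iL_i=I$ and $\sum_i\|L_i\|\le W$.

Let $v$ be a uniformly random unit vector, and let $\pi$ be the orthogonal projection onto $v^\perp$. We construct a function of $\pi u$ that the rule cannot distinguish well from $|u|^2$, and then subtract a small multiple of it from a squared norm.

*Step 1: construction.* Fix $H\ge1$ and $\tau,r\in(0,1)$, to be chosen below. Almost surely $\pi\theta_i\neq0$ for all $i$. Set
$$\omega_i=\frac{\pi\theta_i}{|\pi\theta_i|},\qquad g_i=\min(|\pi\theta_i|^{-2},H).$$
On the unit sphere of $v^\perp$, assign to each point the value $g_j$ of the nearest pair $\pm\omega_j$, breaking ties by the smallest index. Average this function against a smooth rotation-invariant probability kernel of radius $r$.

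The result $g$ is even, satisfies $0\le g\le H$, and has $\|g\|_{C^2}\le CHr^{-2}$. Each $g(\omega_i)$ is an average of values $g_j$ for which $\omega_j$ or $-\omega_j$ is within $2r$ of $\omega_i$. Define $\eta(w)=|w|^2g(w/|w|)$ on $v^\perp$.

*Step 2: the values at the nodes.* Fix $i$. If $|\theta_i\wedge\theta_j|\le\tau$, then
$$\big||\pi\theta_i|^2-|\pi\theta_j|^2\big|\le\|\theta_i\theta_i^T-\theta_j\theta_j^T\|\le\tau,$$
so $|g_i-g_j|\le H^2\tau$.

Suppose instead that $|\theta_i\wedge\theta_j|>\tau$ and that $j$ contributes to $g(\omega_i)$. Then
$$|\theta_i\wedge\theta_j\wedge v|=|\pi\theta_i\wedge\pi\theta_j|\le2r,$$
so $v$ is within $2r/\tau$ of the plane spanned by $\theta_i$ and $\theta_j$. The probability that this happens for some $j$ is at most $Cn(r/\tau)^{d-2}$.

Outside this event, $|\eta(\pi\theta_i)-1|\le H^2\tau$ whenever $|\pi\theta_i|^2\ge1/H$. When $|\pi\theta_i|^2<1/H$ the error is at most one, and in all cases it is at most $H$. Hence
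$$\mathbb E|\eta(\pi\theta_i)-1|\le CH^{-(d-1)/2}+H^2\tau+CHn(r/\tau)^{d-2}.$$
Choose $H$, then $\tau$, and then $r=c(d,W)\,n^{-1/(d-2)}$, so that each term is at most $1/(6W)$. Since $\sum_iL_i=I$, we obtain
$$\mathbb E\big[v^TS(\eta\circ\pi)v\big]\ge\tfrac12. \tag{S3.1}$$

*Step 3: the norm.* Let $\epsilon=cr^2/H$. For small $c$, the Hessian of $|w|^2-\epsilon\eta(w)$ is at least the identity on $v^\perp\setminus\{0\}$. This function is therefore the square of a norm on $v^\perp$. With $a=\sqrt2/\kappa$, define
$$F(u)^2=|\pi u|^2-\epsilon\eta(\pi u)+\max\big(|\pi u|^2,a^2|u|^2\big).$$
This is the sum of a squared seminorm and a squared norm, so $F$ is a norm. It satisfies $a|u|\le F(u)\le\sqrt2|u|$, and thus has distortion at most $\kappa$.

We can write
$$F(u)^2=2|\pi u|^2-\epsilon\eta(\pi u)+\big(a^2|u|^2-|\pi u|^2\big)_+.$$
By (2.2), the first term contributes zero to $v^TS(F^2)v$. For the last term,
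$$\mathbb E\big(a^2-|\pi\theta_i|^2\big)_+\le a^2\,\mathbb P(|\pi\theta_i|<a)\le Ca^{d+1}.$$
The hypothesis and (S3.1) now give
$$0\le\mathbb E\big[v^TS(F^2)v\big]\le-\epsilon/2+CWa^{d+1}.$$
Thus $n^{-2/(d-2)}\le C(d,W)\,\kappa^{-(d+1)}$, which is the claim. $\square$

## S4 The Second-Order Barrier

*Proof of Proposition 5.2.* For a quadratic form $q$, let $G$ be the pull-back of the Euclidean metric by the local diffeomorphism $x\mapsto x+q(x)e_1$. Then $G$ is flat, $G(0)=I$, and for small $h$,
$$D_{0,h}=|x-y|^2+2h(x_1-y_1)\{q(x)-q(y)\}+h^2\{q(x)-q(y)\}^2.$$
The bias is therefore a polynomial $hB_1+h^2B_2$, and it suffices to find $q$ with $B_2\ne0$. Suppose to the contrary that
$$\mathcal L\big(\{q(x)-q(y)\}^2\big)=0\quad\text{for every quadratic form }q. \tag{S4.1}$$

*Step 1: a pseudo-distance of zero cost.* The measure $K$ is carried by pairs with $x\ne y$. By Fubini's theorem, there is a unit vector $\xi$ with $\xi^T(x-y)\ne0$ for $|K|$-almost every pair. Choose a unit vector $v\perp\xi$ and put $\nu=v^TKv$. This finite signed measure is symmetric in $x,y$, and $\int\rho^2d\nu\ge0$ for every continuous pseudo-distance $\rho$.

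Define
$$\Psi(x)=(\xi^Tx)\,(1,x)\in\mathbb R^{d+1},\qquad w=(w_0,\dots,w_d)=\Psi(x)-\Psi(y).$$
By (2.2), $\int w_0^2\,d\nu=(\xi^Tv)^2=0$. The other coordinates of $\Psi$ are quadratic forms, so (S4.1) gives $\int|w|^2d\nu=0$.

*Step 2: first variations.* Let $f$ be even, homogeneous of degree two, and smooth on $\mathbb R^{d+1}\setminus\{0\}$. For small $\epsilon>0$, the functions $N_\pm^2=|\cdot|^2\pm\epsilon f$ are squares of norms. The integrals $\int N_\pm(w)^2d\nu$ are nonnegative and sum to zero, so both vanish.

Let $\zeta:Q\to\mathbb R$ be continuous and let $0\le j\le d$. For every real $\lambda$,
$$N_\pm\big(w+\lambda\{\zeta(x)-\zeta(y)\}e_j\big)$$
is a continuous pseudo-distance. The integral of its square is therefore minimized at $\lambda=0$. Differentiating there and subtracting the two signs gives
$$\int\partial_jf(w)\{\zeta(x)-\zeta(y)\}\,d\nu=0.$$
Since $\partial_jf$ is odd and $\nu$ is symmetric, it follows that $\int\partial_jf(w)\zeta(x)\,d\nu=0$.

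Let $\chi$ be a smooth function of the line $[w]$ in projective space. Take $f=w_jw_0\chi([w])$ and sum over $j$. Euler's identity gives $\sum_j\partial_j(w_jw_0\chi)=(d+2)w_0\chi$, so
$$\int\zeta(x)\,\chi([w])\,w_0\,d\nu=0.$$
Such products $\zeta\chi$ span a dense subspace of the continuous functions. Thus the image of the measure $w_0\nu$ under $(x,y)\mapsto(x,[w])$ is zero.

*Step 3: inverting the map.* Almost everywhere $w_0\ne0$, and then
$$\frac{\xi^T(w_1,\dots,w_d)}{w_0}=\xi^Tx+\xi^Ty.$$
So $(x,[w])$ determines $\xi^Ty$, hence $w_0$, hence $w$, and hence $(\xi^Ty)y$. It therefore determines $y$, measurably, wherever $\xi^Ty\ne0$.

By Step 2, $\nu$ vanishes on $\{\xi^Ty\ne0\}$, and by symmetry it vanishes on $\{\xi^Tx\ne0\}$. These two sets cover $|K|$-almost every pair, so $\nu=0$. But (2.2) with $G=I$ gives $\int|x-y|^2d\nu=1$, a contradiction. $\square$
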